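# Optimal confidence bounds for statistical learning in affine causal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning with Lipschitz predictors and a bounded Lipschitz loss in affine causal models with exogenous covariates. The model contracts in $L^r$, $r\ge1$, and its Lipschitz coefficients are $O(k^{-\gamma})$, $\gamma>1$. Put $q=r\gamma$. For a fixed finite hypothesis set, empirical risk minimization has, with probability $1-\eta$, an excess risk of order at most
$$\Big(\frac{\log(1/\eta)}{n}\Big)^{1/2}+\Big(\frac{n^{1-q}}{\eta}\Big)^{1/q},$$
and a median-of-means rule achieves
$$\Big(\frac{\log(1/\eta)}{n}\Big)^{\min(1/2,\,1-1/q)}+\Big(\frac{n^{1-q}}{\eta}\Big)^{1/r}.$$
After truncation at one, both orders are attained in the worst case with two hypotheses, the second by every algorithm. With bounded innovations, these lower bounds hold with any $r'>r$ in place of $r$, provided that the contraction constant may be close to one. We also treat each finite-variance ARCH($\infty$) process with bounded innovations and coefficients of order $k^{-\gamma}$. If its squared volatility has a finite moment index $\kappa$, then the empirical risk minimizer for a clipped mean makes a fixed small error with probability $n^{1-\kappa\gamma+o(1)}$.

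## 1 Introduction

A guarantee for a learning algorithm has two parts, an accuracy and a confidence level. For independent observations and a bounded loss, the confidence $1-\eta$ costs only a term in $\log(1/\eta)$. We ask what it costs for nonlinear time series with infinite memory.

Let $D_n=\{Z_1,\dots,Z_n\}$, with $Z_t=(X_t,\widetilde Y_t)\in\mathcal X\times\mathcal Y$, be a stretch of a stationary process. For a predictor $h:\mathcal X\to\mathcal Y$ and a loss $\ell$, set
$$R(h)=\mathbb E\,\ell(h(X_0),\widetilde Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),\widetilde Y_t).$$
Given a hypothesis set $\mathcal H$, the excess risk is $\mathcal E(h)=R(h)-\inf_{\mathcal H}R$. Empirical risk minimization (ERM) returns a minimizer $\widehat h_n$ of $\widehat R_n$ over $\mathcal H$.

Diop and Kengne [9] analyse ERM for $\psi$-weakly dependent processes and apply their bounds to affine causal models with exogenous covariates. When the Lipschitz coefficients decay like $k^{-\gamma}$ with $\gamma>3$, they state bounds that are logarithmic in $1/\eta$. One step of that application asserts that bounded innovations make the process bounded. This holds under a pathwise contraction, as in [1]. Under the $L^r$ contraction assumed in [9], multiplicative noise can create power tails, as Kesten [15] and Goldie [13] showed for Markov recursions. It is therefore natural to ask which guarantees these models admit, and whether any algorithm keeps the logarithmic cost.

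The closest earlier result concerns linear processes. For innovations with $r$ moments and coefficients $O(k^{-\gamma})$, Chen and Wu [4] obtain tail bounds for bounded empirical processes with a polynomial term of exponent $r\gamma$. This product also appears in the stable limit theorems of Surgailis [17]. For nonlinear contractive models, martingale methods give deviation inequalities for separately Lipschitz functionals [5, 10], whose polynomial terms are governed by the moment order of the noise. The dependence measures of Wu [19] give root-$n$ moment bounds for a single bounded Lipschitz function when $r\gamma>2$. Median-of-means rules are classical for independent heavy-tailed data [7] and have been studied under strong mixing [16]. Power tails are known for GARCH processes of finite order [3]. For ARCH($\infty$) processes, [12] gives moment conditions and shows that the squares have short memory under a fourth-moment condition.

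We obtain the following results.

**(i) Generalization bounds.** The exponent $r\gamma$ holds for ERM in nonlinear, conditionally heteroscedastic models with infinite memory. When $r\ge2$, finite hypothesis sets are learned at the root-$n$ rate for every $\gamma>1$. A median-of-means rule has a smaller confidence term.

**(ii) Lower bounds.** In the worst case over the model class, and for a set of two predictors, both bounds are sharp jointly in $n$ and $\eta$. In particular, ERM is polynomially suboptimal over a range of confidence levels, and no algorithm brings the probability of a small constant error below the order $n^{1-r\gamma}$. Bounded innovations do not remove this obstruction.

**(iii) ARCH($\infty$) processes.** For each finite-variance model with bounded innovations and coefficients of order $k^{-\gamma}$, we identify the tail exponent of the volatility. We then find the exact polynomial order of the failure probability of ERM for a clipped mean. This goes beyond the range of the $L^r$ contraction condition.

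Section 2 fixes the framework, Section 3 states the upper and lower bounds, and Section 4 treats ARCH($\infty$) processes. All proofs are in Section 5.

## 2 Notations and assumptions

We write $\|\cdot\|_p$ for the $L^p$ norm, $x_+=\max(x,0)$, and $w_k=(1+k)^{-\gamma}$ for $k\ge0$. The sets $\mathcal X$ and $\mathcal Y$ lie in separable Banach spaces. The covering number of $\mathcal H$ at radius $\delta$ in the supremum norm is $\mathcal N(\mathcal H,\delta)$. Minimizers are assumed to exist and are chosen measurably.

The model is that of [8, 9]:
$$
\begin{aligned}
Y_t&=\mathcal M(Y_{t-1},\dots;\chi_{t-1},\dots)\,\xi_t+f(Y_{t-1},\dots;\chi_{t-1},\dots),\\
\chi_t&=g(\chi_{t-1},\chi_{t-2},\dots;\vartheta_t).
\end{aligned}\tag{2.1}
$$
The covariates $\chi_t$ take values in $\mathbb R^{d_x}$. The innovations $U_t=(\xi_t,\vartheta_t)$ are i.i.d., with $\mathbb E\xi_0=0$ and $\mathbb E\xi_0^2=1$.

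Put $V_t=(Y_t,\chi_t)$. The observation $Z_t$ is a $\mathcal K$-Lipschitz function of $(V_t,\dots,V_{t-l})$ for a fixed $l$. For example, $X_t$ may consist of lagged values and $\widetilde Y_t$ may be a clipped version of $Y_t$.

**(A1)** Every $h\in\mathcal H$ is $\mathcal K$-Lipschitz, and $\mathcal N(\mathcal H,\delta)<\infty$ for all $\delta>0$.

**(A2)** The loss is $\mathcal K$-Lipschitz and takes values in $[0,\mathcal K]$.

**(A3)** There are $r\ge1$, $\gamma>1$, $\alpha\in[0,1)$ and $B>0$ such that, for $\Psi=f,\mathcal M$,
$$|\Psi(y;x)-\Psi(y';x')|\le\sum_{k\ge1}\big(\alpha_{k,Y}(\Psi)|y_k-y'_k|+\alpha_{k,\chi}(\Psi)\|x_k-x'_k\|\big),$$
$$\|g(x;\vartheta_0)-g(x';\vartheta_0)\|_r\le\sum_{k\ge1}\alpha_k(g)\|x_k-x'_k\|,$$
$$\sum_{k\ge1}\max\big\{\alpha_k(g),\ \alpha_{k,Y}(f)+\|\xi_0\|_r\,\alpha_{k,Y}(\mathcal M)\big\}\le\alpha.\tag{2.2}$$
Each of the five coefficient sequences is at most $Bk^{-\gamma}$. The numbers $|f(0;0)|$, $|\mathcal M(0;0)|$, $\|\xi_0\|_r$ and $\|g(0;\vartheta_0)\|_r$ are at most $B$.

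Let $\mathcal P(r,\gamma,\alpha,B)$ be the class of models satisfying (A3). Each has a stationary solution in $L^r$ that is a function of $(U_t,U_{t-1},\dots)$; see [8, 11]. We always work with this solution. Condition (2.2) is the contraction condition of [9] for Lipschitz $f$ and $\mathcal M$. Unlike [9], we also impose decay on $\alpha_{k,\chi}$, and the proof of Theorem 3.3 shows that these coefficients matter.

Set
$$q=r\gamma,\qquad \nu=\min\Big\{\frac12,\,1-\frac1q\Big\},\qquad \rho(m)=\inf_{\delta>0}\Big\{\delta+\Big(\frac{\log 2\mathcal N(\mathcal H,\delta)}{m}\Big)^{\nu}\Big\}.$$
Unless stated otherwise, the positive constants $c,C$ depend only on $r,\gamma,\alpha,B,\mathcal K,l$. They may change from line to line.

## 3 Main results

### 3.1 Generalization bounds

**Theorem 3.1.** *Assume (A1)–(A3). For all $n\ge1$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$\sup_{h\in\mathcal H}|R(h)-\widehat R_n(h)|\le C\Big\{\rho(n)+\sqrt{\frac{\log(2/\eta)}n}+\Big(\frac{n^{1-q}}{\eta}\Big)^{1/q}\Big\}.$$
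*On the same event, $\mathcal E(\widehat h_n)$ is at most twice this bound.*

The polynomial term does not involve the covering number. Suppose that the inputs are clipped to a cube of $\mathbb R^d$ and that $\mathcal H$ is bounded in the Hölder space $\mathcal C^s$, $s\ge1$. Then $\log\mathcal N(\mathcal H,\delta)=O(\delta^{-d/s})$, so $\rho(n)=O(n^{-s/(2s+d)})$ whenever $r\gamma\ge2$. The rate stated in [9] is $n^{-s/(2s+2d)}$, under $\gamma>3$.

A different algorithm improves the last term. Let $k=\lceil128\log(4/\eta)\rceil$, assume $k\le n$, and put $m=\lfloor n/k\rfloor$. Let $\widehat R^{(i)}$ be the empirical risk on the times $(i-1)m+1,\dots,im$. Define $\widetilde h_n$ as a minimizer over $\mathcal H$ of the median of $\widehat R^{(1)}(h),\dots,\widehat R^{(k)}(h)$.

**Theorem 3.2.** *Assume (A1)–(A3) and $k\le n$. With probability at least $1-\eta$,*
$$\mathcal E(\widetilde h_n)\le C\Big\{\rho(m)+\Big(\frac{n^{1-q}}{\eta}\Big)^{1/r}\Big\}.$$

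### 3.2 Lower bounds

For a fixed finite $\mathcal H$ and $\eta\le1/2$, the two theorems give excess risks of order at most
$$\varepsilon_{\rm erm}(n,\eta;r)=\min\Big\{1,\ \sqrt{\frac{\log(1/\eta)}{n}}+\Big(\frac{n^{1-r\gamma}}\eta\Big)^{\frac1{r\gamma}}\Big\},$$
$$\varepsilon_{\rm opt}(n,\eta;r)=\min\Big\{1,\ \Big(\frac{\log(1/\eta)}{n}\Big)^{\min(\frac12,\,1-\frac1{r\gamma})}+\Big(\frac{n^{1-r\gamma}}\eta\Big)^{\frac1{r}}\Big\}.$$

To show that these orders are exact, take
$$X_t=\chi_{t-1}\in\mathbb R,\qquad \mathcal Y=[-2,2],\qquad \ell(y',y)=4-yy',\qquad \mathcal H=\{h\equiv2,\ h\equiv-2\},$$
and let $\widetilde Y_t$ be $Y_t$ clipped to $\mathcal Y$. On $\mathcal H$, the excess risk for this loss is half of that for the squared loss.

An *algorithm* is any measurable, possibly randomized, rule that maps $D_n$ to a measurable function $\mathbb R\to\mathcal Y$. It may depend on $n$ and $\eta$, and its output need not belong to $\mathcal H$.

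**Theorem 3.3.** *Let $\gamma>1$ and $r'\ge r\ge1$. If $r'=r$, let $\mathcal P'=\mathcal P(r,\gamma,0,2)$. If $r'>r$, let $\mathcal P'$ consist of the models in $\mathcal P(r,\gamma,2^{1-r'/r},2)$ with $|\xi_0|,|\vartheta_0|\le2$. There are $c,\eta_0,n_0>0$, depending only on $r'$ and $\gamma$, such that the following hold for $n\ge n_0$ and $0<\eta\le\eta_0$.*

*(i) For every algorithm $\widehat h$, some model in $\mathcal P'$ satisfies*
$$P\{\mathcal E(\widehat h)\ge c\,\varepsilon_{\rm opt}(n,\eta;r')\}\ge\eta.$$

*(ii) For ERM, with any rule for ties, some model in $\mathcal P'$ satisfies*
$$P\{\mathcal E(\widehat h_n)\ge c\,\varepsilon_{\rm erm}(n,\eta;r')\}\ge\eta.$$

**Remark 3.4.** Take $r'=r$. The theorems have three consequences for this problem.

- At fixed confidence, root-$n$ learning is possible uniformly over the class if and only if $r\gamma\ge2$.
- At a small fixed accuracy, the best worst-case failure probability is of order $n^{1-q}$.
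- If $\eta=n^{-a}$ with $(q/2-1)_+<a<q-1$, the worst-case guarantee of ERM is larger than the optimal one by a power of $n$.

## 4 Application to ARCH($\infty$) processes

The models in Theorem 3.3 vary with $n$ and $\eta$. We now show that polynomial failure probabilities occur in a fixed standard model:
$$Y_t=\sigma_t\xi_t,\qquad \sigma_t^2=a+\sum_{j\ge1}b_jY_{t-j}^2.\tag{4.1}$$

**(A4)** The $\xi_t$ are i.i.d., bounded and centered, with variance one. Moreover $a>0$, $\beta:=\sum_jb_j<1$, and $j^\gamma b_j$ is bounded away from zero and infinity for some $\gamma>1$.

These models satisfy the contraction condition of [9] for ARCH-type processes. In this section, constants may depend on the model.

Put $\zeta_t=\xi_t^2$ and $P_{s,s}=1$. For $s<t$, define
$$P_{s,t}=\sum_{i\ge1}\ \sum_{s=t_0<t_1<\dots<t_i=t}\ \prod_{u=1}^i b_{t_u-t_{u-1}}\zeta_{t_u}.$$
The stationary causal solution is given by $Y_t^2=a\sum_{s\le t}\zeta_sP_{s,t}$; see [12]. Write $P_k=P_{0,k}$ and define the moment index
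$$\kappa=\sup\{p\ge1:\ \mathbb E\sigma_0^{2p}<\infty\}.$$

**Theorem 4.1.** *Assume (A4).*

*(i) We have $\kappa>1$ and*
$$\kappa=\sup\{p\ge1:\ \mathbb EP_k^p\le1\text{ for all }k\ge1\}.$$
*The index is finite if and only if $\beta\|\xi_0\|_\infty^2>1$. In that case, $P(\sigma_0^2>x)=x^{-\kappa+o(1)}$ as $x\to\infty$.*

*(ii) Let $Z_t$ be a Lipschitz function of $(Y_t,\dots,Y_{t-l})$, and assume (A1)–(A2). Then the conclusions of Theorems 3.1 and 3.2 hold for every $r\in[1,\kappa)$.*

Part (ii) cannot be extended to $r>\kappa$. Choose $K$ with $P(0<|Y_0|<K)>0$, and let $\phi(y)=\min(|y|,K)$. Consider predicting $\widetilde Y_t=\phi(Y_t)$ by a constant in $[0,K]$ under the squared loss. ERM then returns the sample mean. Put
$$\varepsilon_0=\big(KP(\xi_0\ne0)-\mathbb E\phi(Y_0)\big)^2>0.$$

**Theorem 4.2.** *Assume (A4) and $\beta\|\xi_0\|_\infty^2>1$. In this prediction problem, for each $\varepsilon\in(0,\varepsilon_0)$,*
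$$P\{\mathcal E(\widehat h_n)>\varepsilon\}=n^{1-\kappa\gamma+o(1)}.$$
*Moreover, $\mathbb E\,\mathcal E(\widehat h_n)$ is $O(1/n)$ if $\kappa\gamma>2$, and equals $n^{1-\kappa\gamma+o(1)}$ if $\kappa\gamma\le2$.*

**Remark 4.3.** For standardized uniform innovations, which are used in the simulations of [9], the theorem applies whenever $\beta>1/3$. A bound that is exponentially small in $n$, such as the one stated in [9, Theorem 3.4], therefore fails for these processes however large $\gamma$ is.

With the same innovations, take $b_1=0.9$ and $b_j=0.01j^{-4/3}$ for $j\ge2$. Then $\beta<1$ and $\mathbb EP_1^{3/2}=2.7^{3/2}/4>1$. Hence $\kappa<3/2$ and $\kappa\gamma<2$. The bounded sequence $\phi(Y_t)$ thus has nonsummable covariances, although the innovations are bounded and $Y_t$ has finite variance.

## 5 Proofs of the main results

### 5.1 Preliminary results

**Lemma 5.1.** *Let $0\le e_j\le C_0w_j$ for $j\ge1$, with $\sum_je_j\le\bar e<1$. Suppose that nonnegative numbers $d_k$ satisfy*
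$$d_k\le c_0w_k+\sum_{j=1}^ke_jd_{k-j}\qquad(k\ge0).$$
*Then $d_k\le Cc_0w_k$, where $C$ depends only on $C_0,\bar e,\gamma$. Also, $(w*w)_k\le Cw_k$.*

*Proof.* We may assume $\bar e\ge1/2$. Iteration gives $d_k\le c_0\sum_{i\ge0}(e^{*i}*w)_k$. If $i+1$ nonnegative integers sum to $k$, the largest of them, $j$, satisfies $w_j\le(i+1)^\gamma w_k$. Bound that factor in this way and sum freely over the other indices. This gives
$$(e^{*i}*w)_k\le C(i+1)^{1+\gamma}\bar e^{\,i}w_k,$$
which is summable in $i$. The same argument bounds $w*w$. ∎

For a finite martingale difference sequence $(D_t)$ adapted to $(\mathcal F_t)$, write
$$S=\sum_tD_t,\qquad v_t=\mathbb E[D_t^2\mid\mathcal F_{t-1}],\qquad Q=\sum_tv_t,\qquad A=\sum_t\mathbb E|D_t|^p.$$
We use two classical inequalities. The von Bahr–Esseen inequality gives $\mathbb E|S|^p\le2A$ for $1\le p\le2$. The Burkholder–Rosenthal inequality [2] gives $\mathbb E|S|^p\le C_p(\mathbb EQ^{p/2}+A)$ for $p\ge2$. The next lemma is a Fuk–Nagaev inequality in a form that can be iterated.

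**Lemma 5.2.** *For $p>2$ there are $K_p,C_p$ such that, for all $v,\lambda>0$ and $u\ge0$,*
$$\mathbb E(|S|-K_p\lambda v-u)_+^p\le C_p\big\{\lambda^{-p}e^{-\lambda u}+A+\mathbb E(Q-v)_+^{p/2}\big\}.$$

*Proof.* By scaling, assume $\lambda=1$. Let $D'_t=D_t\mathbf 1\{\sum_{i\le t}v_i\le v\}$, with conditional variances $v'_t$ and sum $S'$. The predictable variation of $S-S'$ is at most $(Q-v)_++\max_tv_t$. Since $\mathbb E\max_tv_t^{p/2}\le A$, the Burkholder–Rosenthal inequality gives
$$\mathbb E|S-S'|^p\le C_p\{A+\mathbb E(Q-v)_+^{p/2}\}.$$

To treat $S'$, put $\Phi(x)=e^x$ for $x\le0$ and $\Phi(x)=(1+x/p)^p$ for $x\ge0$. This function is increasing and convex, and $\Phi'$ is locally absolutely continuous. Wherever $\Phi''$ is defined,
$$\Phi''(x+y)\le K_p\big(\Phi'(x)+|y|^{p-2}\big).$$
Indeed, for $y\le1$ the left side is at most a constant times $\Phi'(x)$. For $y>1$ it is at most $(1+x_++y)^{p-2}$, and $x_+^{p-2}\le C_p\Phi'(x)$. Taylor's formula gives
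$$\Phi(x+d)\le\Phi(x)+\Phi'(x)d+K_p\Phi'(x)d^2+K_p|d|^p.$$

Let $L_t=\sum_{i\le t}(D_i'-K_pv_i')-u$, and apply this inequality with $x=L_{t-1}-K_pv'_t$ and $d=D'_t$. By convexity, $\Phi(x)+K_pv_t'\Phi'(x)\le\Phi(L_{t-1})$. Therefore
$$\mathbb E\Phi(L_t)\le\mathbb E\Phi(L_{t-1})+K_p\mathbb E|D_t|^p.$$
As $\sum_tv_t'\le v$, we obtain $\mathbb E\Phi(S'-K_pv-u)\le e^{-u}+K_pA$. Finally, use $x_+^p\le p^p\Phi(x)$ and repeat the argument for $-S'$. ∎

From now on, $\mathcal F_t=\sigma(U_s,s\le t)$. As in [19], a superscript $(t)$ means that $U_t$ has been replaced by an independent copy $U'_t$. Put $\mathcal G_t=\mathcal F_t\vee\sigma(U_t')$. The upper bounds use the model only through the following property.

**(C)** There is a stationary process $N_t\ge1$, given by a fixed function of $(U_t,U_{t-1},\dots)$, with $\mathbb EN_0^r\le C$. Writing $\Delta_t=N_t+N_t^{(t)}$, it satisfies, for all $k\ge0$,
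$$\mathbb E[N_{t+k}^r\mid\mathcal F_t]\le CN_t^r,\tag{5.1}$$
$$\mathbb E\big[|N_{t+k}-N_{t+k}^{(t)}|^r\mid\mathcal G_t\big]^{1/r}+\mathbb E\big[1\wedge\|Z_{t+k}-Z_{t+k}^{(t)}\|\mid\mathcal G_t\big]\le Cw_k\Delta_t.\tag{5.2}$$

**Lemma 5.3.** *Assumption (A3) implies (C).*

*Proof.* Write $V_t=F(V_{t-1},\dots;U_t)$ and use the norm $\|(y,x)\|=|y|+\Lambda\|x\|$. Then
$$\|F(v;U_0)-F(v';U_0)\|_r\le\sum_ke_k\|v_k-v_k'\|,$$
where $e_k$ is the $k$th term of (2.2) plus $\Lambda^{-1}(\alpha_{k,\chi}(f)+\|\xi_0\|_r\alpha_{k,\chi}(\mathcal M))$. Choose $\Lambda$ so that $\sum_ke_k\le\bar e:=(1+\alpha)/2$. We have $e_k\le Cw_k$ and $\|V_0\|_r\le C$.

Set $N_t=1+\sum_{j\ge0}w_j\|V_{t-j}\|$. By stationarity, it suffices to take $t=0$. For $k\ge1$, let $m_k$ be the conditional $L^r$ norm of $V_k$ given $\mathcal F_0$. Minkowski's inequality gives
$$m_k\le CN_0+\sum_{j=1}^{k-1}e_jm_{k-j},$$
so $m_k\le CN_0$. Since $N_k\le N_0+\sum_{i=1}^kw_{k-i}\|V_i\|$, inequality (5.1) follows.

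Let $d_k$ be the conditional $L^r$ norm of $V_k-V_k^{(0)}$ given $\mathcal G_0$. Then $d_0\le\Delta_0$, and $d_k\le\sum_{j=1}^ke_jd_{k-j}$ for $k\ge1$. Lemma 5.1 gives $d_k\le Cw_k\Delta_0$. The bound on $w*w$ and the Lipschitz property of $Z_k$ now give (5.2). ∎

Let $G$ be an integrable $\mathcal F_n$-measurable variable, and put
$$D_t(G)=\mathbb E[G\mid\mathcal F_t]-\mathbb E[G\mid\mathcal F_{t-1}]=\mathbb E[G-G^{(t)}\mid\mathcal F_t].$$
By Kolmogorov's zero–one law, $G-\mathbb EG=\sum_{t\le n}D_t(G)$. Inequalities for finite martingales extend to this sum by Fatou's lemma.

Set $\omega_t=\min\{1,n/(n+1-t)\}$, so that $\sum_{t\le n}\omega_t^p\le C_pn$ for $p>1$. We call $G$ *$s$-controlled* if
$$|D_t(G)|\le C\omega_t(N_t^s+N_{t-1}^s)\qquad(t\le n).$$
For $s\le r$, inequality (5.1) gives
$$\mathbb E[\Delta_t^s\mid\mathcal F_t]\le C(N_t^s+N_{t-1}^s).\tag{5.3}$$
It is therefore enough to prove $\mathbb E[|G-G^{(t)}|\mid\mathcal G_t]\le C\omega_t\Delta_t^s$. We need two examples. In both, put $j=n+1-t$. If $j\le2n$, then $\omega_t\ge1/2$. If $j>2n$, then every lag $k-t$ with $1\le k\le n$ exceeds $j/2$.

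**(E1)** *If $|G-G^{(t)}|\le C\sum_{k=1}^n1\wedge\|Z_k-Z_k^{(t)}\|$ for all $t$, then $G$ is $1/\gamma$-controlled.*

For $j\le2n$, use (5.2) and $\sum_{k\ge0}1\wedge(Cw_k\Delta_t)\le C\Delta_t^{1/\gamma}$. For $j>2n$, use $n\{1\wedge(C\Delta_tj^{-\gamma})\}\le C(n/j)\Delta_t^{1/\gamma}$.

**(E2)** *If $1/\gamma<s<r$, then $\sum_{k=1}^nN_k^s$ is $s$-controlled.*

Indeed,
$$\mathbb E\big[|N_{t+k}^s-(N_{t+k}^{(t)})^s|\mid\mathcal G_t\big]\le Cw_k^{s\wedge1}\Delta_t^s.$$
For $s\le1$, this follows from (5.2) and concavity. For $s>1$, it follows from the mean value theorem, Hölder's inequality, (5.1) and (5.2). Since $\gamma(s\wedge1)>1$, the sum over the relevant lags is at most $C\omega_t\Delta_t^s$ in both ranges of $j$.

**Proposition 5.4.** *Assume (C). Let $1/\gamma\le s<r$ and $p=r/s$, and let $G$ be $s$-controlled. If $p\le2$, then $\mathbb E|G-\mathbb EG|^p\le Cn$. If $p>2$, then, for all $\lambda>0$ and $u\ge0$,*
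$$\mathbb E(|G-\mathbb EG|-C\lambda n-u)_+^p\le C(\lambda^{-p}e^{-\lambda u}+n).$$
*Here $C$ may also depend on $s$.*

*Proof.* We have $A=\sum_t\mathbb E|D_t(G)|^p\le Cn$, which settles the case $p\le2$. We proceed by induction on $\lceil\log_2p\rceil$.

Let $p>2$, so that $1/\gamma<2s<r$. Put $T_m=\sum_{j=1}^mN_{n-j}^{2s}$. By stationarity and (E2), the induction hypothesis applies to $T_m$ with exponent $p/2$. Taking $\lambda=1$ and $u=0$ if $p/2>2$, and using $\mathbb ET_m\le Cm$, we get
$$\|(T_m-Cm)_+\|_{p/2}\le Cm^{2/p}.$$

Let $c_j=\min(1,n/j)^2$. By (5.1) and summation by parts, the predictable variation of $G$ satisfies
$$Q\le C\sum_{j\ge1}c_jN_{n-j}^{2s}=C\sum_{m\ge n}(c_m-c_{m+1})T_m.$$
Since $c_m-c_{m+1}\le2n^2/m^3$, Minkowski's inequality gives $\|(Q-Cn)_+\|_{p/2}\le Cn^{2/p}$. Apply Lemma 5.2 with $v=Cn$. ∎

In particular, every $1/\gamma$-controlled $G$ satisfies, with probability at least $1-\eta$,
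$$|G-\mathbb EG|\le C\big\{\sqrt{n\log(2/\eta)}+(n/\eta)^{1/q}\big\}.\tag{5.4}$$
For $q\le2$, this is Markov's inequality. For $q>2$, take $\lambda=\sqrt{\log(2/\eta)/n}$ and $u=\lambda n$, and apply Markov's inequality at the level $C\{\lambda^{-1}+(n/\eta)^{1/q}\}$.

### 5.2 Proof of Theorem 3.1

Put $S(h)=n(\widehat R_n(h)-R(h))$ and $G=\sup_{\mathcal H}|S(h)|$. By (A1), (A2) and (E1), these variables are $1/\gamma$-controlled with a common constant. In view of (5.4), it remains to prove
$$\mathbb EG\le Cn\rho(n).\tag{5.5}$$

Let $\Gamma_t=C\omega_t(N_t^{1/\gamma}+N_{t-1}^{1/\gamma})$ be the common bound on $|D_t(S(h))|$, and let $p=\min(q,2)$. Then $\sum_t\mathbb E\Gamma_t^p\le Cn$. For $\lambda>0$, set $D'_t(h)=D_t(S(h))\mathbf 1\{\lambda\Gamma_t\le1\}$. We have
$$\lambda|D_t(S(h))-D_t'(h)|\le(\lambda\Gamma_t)^p.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that
$$\mathbb E\big[e^{\pm\lambda D_t'(h)}\mid\mathcal F_{t-1}\big]\le\exp\big(2\lambda^p\,\mathbb E[\Gamma_t^p\mid\mathcal F_{t-1}]\big).$$

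Take a $\delta$-net of $\mathcal H$ of size $\mathcal N=\mathcal N(\mathcal H,\delta)$. Sum the corresponding $2\mathcal N$ exponential supermartingales and apply Jensen's inequality. The compensator does not depend on $h$, so
$$\lambda\,\mathbb E\max_{h\text{ in the net}}|S(h)|\le\log2\mathcal N+3\lambda^p\sum_t\mathbb E\Gamma_t^p.$$
Choose $\lambda=(\log(2\mathcal N)/n)^{1/p}$ and add the approximation error $2\mathcal Kn\delta$. As $1-1/p=\nu$, this proves (5.5). The bound on $\mathcal E(\widehat h_n)$ follows from the minimizing property of $\widehat h_n$. ∎

### 5.3 Proof of Theorem 3.2

Let $W_i=\sup_{\mathcal H}|\widehat R^{(i)}-R|$, and set
$$\varepsilon=C_1\big\{\rho(m)+(n^{1-q}/\eta)^{1/r}\big\},\qquad g_i=1\wedge(W_i/\varepsilon),\qquad g_i'=\mathbb E[g_i\mid\mathcal F_{(i-2)m}].$$
The constant $C_1$ will be large. By (5.5), we can ensure $\mathbb Eg_i\le1/8$.

The sums of $g_i-g_i'$ over even and over odd $i$ are martingales. Their increments have conditional range at most one. The Azuma–Hoeffding inequality gives
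$$P\Big\{\sum_i(g_i-g_i')>k/8\Big\}\le2e^{-k/128}\le\eta/2.$$

Now let $G'=\sum_ig'_i$. Only the indices with $(i-2)m\ge t$ contribute to $D_t(G')$, and each contributes $\mathbb E[g_i-g_i^{(t)}\mid\mathcal F_t]$. For such an index, put $d_i=(i-1)m-t\ge m$. By (5.2),
$$\mathbb E\big[|g_i-g_i^{(t)}|\mid\mathcal G_t\big]\le1\wedge\frac{C\Delta_t}{\varepsilon d_i^\gamma}.$$
The $d_i$ are spaced by $m$. Comparison with an integral bounds the sum over $i$ by $C(\Delta_t/\varepsilon)^{1/\gamma}/m$. If $j=n+1-t>2n$, then $d_i\ge j/4$, and the sum is at most $Ck(\Delta_t/\varepsilon)^{1/\gamma}/j$. Since $k\le n/m$, these bounds and (5.3) show that $m\varepsilon^{1/\gamma}G'$ is $1/\gamma$-controlled.

Apply (5.4) and use $mk\ge n/2$. With probability at least $1-\eta/2$,
$$\frac{G'-\mathbb EG'}{k}\le C\varepsilon^{-1/\gamma}\Big\{\sqrt{k/n}+(n^{1-q}/\eta)^{1/q}\Big\}.$$
The right side is at most $1/8$ for large $C_1$, because $\gamma/q=1/r$ and $(k/n)^{\gamma/2}\le(k/n)^{1/2}\le C\rho(m)$.

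Thus $\sum_ig_i\le3k/8$ with probability at least $1-\eta$. On this event, more than half of the blocks have $W_i<\varepsilon$. The median risk is then within $\varepsilon$ of $R(h)$ for every $h$, and $\mathcal E(\widetilde h_n)\le2\varepsilon$. ∎

### 5.4 Proof of Theorem 3.3

Put $q'=r'\gamma$, $\pi=2^{-r'}$ and $\eta_0=\pi/64$. Throughout, $n$ is large in terms of $r'$ and $\gamma$. In this proof, $m\ge1$ is an integer chosen separately in each step.

**The covariates.** If $r'=r$, let the $\chi_t=\vartheta_t$ be i.i.d., equal to $2^m$ with probability $\pi^m$ and to $1$ otherwise. Then $\|\chi_0\|_r\le2$.

If $r'>r$, let the $\vartheta_t$ be i.i.d. Bernoulli($\pi$), and set
$$\chi_t=\max(1,2\vartheta_t\chi_{t-1}).$$
The contraction coefficient is $2\pi^{1/r}=2^{1-r'/r}$. Here $\log_2\chi_t$ is the length of the current run of ones.

In both cases, $P(\chi_t\ge2^m)=\pi^m$. Moreover, for any set $T$ of $J$ consecutive times,
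$$P\Big(\max_T\chi_t<2^m\Big)\ge(1-\pi^m)^J,\tag{5.6}$$
$$P\Big(\max_T\chi_t\ge2^m\Big)\ge J\pi^m/4\qquad\text{if }J\pi^m\le1.\tag{5.7}$$
These are immediate in the i.i.d. case. In the second case, (5.6) is Harris's inequality for decreasing events. For (5.7), the events $\{\chi_t=2^m\}$ have probability $(1-\pi)\pi^m\ge\pi^m/2$. Two of them are disjoint when their times differ by at most $m$, and are independent otherwise. Bonferroni's inequality gives the claim.

Define
$$I_t=\max_{1\le j\le J}\min\big\{1,\ (2^{1-m}\chi_{t-j}-1)_+\big\}.$$
Along the process, $I_t$ is the indicator that $\chi_{t-j}\ge2^m$ for some $1\le j\le J$. If $\varepsilon J^\gamma\le2^m$, then $\varepsilon I_t$ has Lipschitz coefficient at most $2k^{-\gamma}$ at lag $k$. Except in Step 3, we take $\mathcal M=1$ and let the $\xi_t$ be symmetric signs independent of the covariates. All the models below belong to $\mathcal P'$ and satisfy $|Y_t|\le2$.

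**A two-point argument.** Let $F_t\in[0,1]$ be a stationary function of the past covariates. Consider the models $Y_t=\theta F_t+\xi_t$ for $\theta=\pm1$. Every predictor $h$ has excess risks
$$\mathcal E_\theta(h)=\mathbb E\big[F_0(2-\theta h(X_0))\big],\qquad\text{so that}\qquad \mathcal E_1(h)+\mathcal E_{-1}(h)=4\,\mathbb EF_0.$$
On the event $\{F_1=\dots=F_n=0\}$, the two samples coincide. If this event has probability at least $2\eta$, then for each algorithm there is a $\theta$ with
$$P_\theta\{\mathcal E_\theta(\widehat h)\ge2\,\mathbb EF_0\}\ge\eta.\tag{5.8}$$

**Step 1: a burst before the sample.** Let $m$ be the largest integer with $n\pi^m\ge8\eta$ and $2^m\le(2n)^\gamma$. By maximality,
$$n\pi^m\le\max\{8\eta/\pi,\ 2^{r'}n(2n)^{-q'}\}\le1/4.$$
Take $J=2n$, $\varepsilon=2^m(2n)^{-\gamma}$ and $F_t=\varepsilon(1-I_t)$. Then $\mathbb EF_0\ge\varepsilon/2$.

If $\chi_s\ge2^m$ for some $s\in(-n,0]$, then $F_1=\dots=F_n=0$. By (5.7), this has probability at least $2\eta$. Hence (5.8) gives an excess risk of at least
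$$\varepsilon\ge c\min\{1,\ (n^{1-q'}/\eta)^{1/r'}\}.$$
This proves both parts of the theorem when $\eta\le n^{1-q'}$. In the remaining steps, assume $\eta>n^{1-q'}$ and put $L=\log(1/(2\eta))$. Thus $1\le L=O(\log n)$.

**Step 2: no burst in the sample.** Let $m$ be the smallest integer with $\pi^m\le L/(8n)$. Take $J=\lfloor2^{m/\gamma}\rfloor$ and $F_t=I_t$. Since $q'>1$, we have $J\le n$ and $J\pi^m\le1$. By (5.6),
$$P(F_1=\dots=F_n=0)\ge(1-\pi^m)^{2n}\ge e^{-L}=2\eta.$$
By (5.7), $\mathbb EF_0\ge J\pi^m/4\ge c(L/n)^{1-1/q'}$. Now apply (5.8).

**Step 3: independent noise.** Let the covariate be constant. Let the $Y_t$ be i.i.d. signs with mean $\theta\varepsilon$, where $\varepsilon=\frac14\sqrt{L/n}\le1/2$. This is (2.1) with $f=\theta\varepsilon$, $\mathcal M=\sqrt{1-\varepsilon^2}$ and $|\xi_0|\le\sqrt3$.

The two excess risks of any predictor sum to $4\varepsilon$. The Kullback–Leibler divergence between the samples is at most $4n\varepsilon^2=L/4$. By the Bretagnolle–Huber inequality [18], the error probabilities of any test sum to at least $\frac12e^{-L/4}\ge2\eta$. Under one of the two models, the excess risk is therefore at least $2\varepsilon$ with probability at least $\eta$.

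Steps 1–3 together prove (i).

**Step 4: a burst inside the sample.** Let $m$ be the largest integer with $n\pi^m\ge16\eta$ and $2^{m/\gamma}\le n/2$. As in Step 1, $n\pi^m\le1/4$. Take
$$J=\lfloor2^{m/\gamma}\rfloor,\qquad \varepsilon=\frac J{2n},\qquad Y_t=\varepsilon-I_t+\xi_t.$$
Then $\mathbb EY_0\ge\varepsilon-J\pi^m\ge\varepsilon/2$.

Consider the event that $\chi_s\ge2^m$ for some $0\le s\le n/2$ and that $\sum_{t=1}^n\xi_t\le0$. By (5.7) and independence, its probability is at least $n\pi^m/16\ge\eta$. On this event, $\sum_{t=1}^nI_t\ge J$, so the sample mean of $Y$ is negative. ERM then selects $h\equiv-2$, whose excess risk is
$$4\,\mathbb EY_0\ge J/n\ge c\min\{1,\ (n^{1-q'}/\eta)^{1/q'}\}.$$
Together with Step 3, this proves (ii). ∎

### 5.5 Proof of Theorem 4.1

Put $W=\sum_{k\ge0}P_k$. Reversing time in the series for the solution shows that $\sigma_0^2$ has the law of $aW$. Directly from the definition,
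$$P_k=\zeta_k\sum_{j=1}^kb_jP_{k-j}\quad(k\ge1),\qquad P_{s,u}\ge P_{s,t}P_{t,u}\quad(s\le t\le u).\tag{5.9}$$

The variable $P_k$ has the form of the partition function of a disordered pinning model. The first lemma below adapts the decomposition at a cut used in [6]. The stopping-time argument in the second is familiar from directed polymers; see [14].

**Lemma 5.5.** *If $1\le r<\kappa$, then $\|P_k\|_r\le Cw_k$ for all $k\ge0$.*

*Proof.* Lemma 5.1 and (5.9) give $\mathbb EP_k\le Cw_k$. Fix an integer $L\ge1$. For $m\ge L$, put
$$E_m=\zeta_m\sum_{j<L}b_{m-j}P_j,\qquad F_m=\sum_{j<L}(m-j)^{-\gamma}P_j,\qquad F=\sum_{m\ge L}F_m.$$
Splitting each path at its first point in $[L,\infty)$ gives
$$P_k=\sum_{m=L}^kE_mP_{m,k}\qquad(k\ge L).$$
The two factors in each term are independent. Thus, with $e_m=\|E_m\|_r$,
$$\|P_k\|_r\le\sum_{m=L}^ke_m\|P_{k-m}\|_r,\qquad e_m\le C\|F_m\|_r.\tag{5.10}$$

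With constants independent of $L$, we have
$$F\le CW,\qquad \mathbb EF\le C\sum_{j<L}w_j(L-j)^{1-\gamma}\le CL^{1-\gamma}.$$
Since $W$ has a moment of some order greater than $r$, interpolation gives $\|F\|_r\le CL^{-\tau}$ for some $\tau>0$.

The sequence $F_m$ is decreasing, so $F_m\le F/(m-L+1)$. For $m\ge2L$, we also have $F_m\le Cm^{-\gamma}W$. Consequently,
$$\sum_{m\ge L}e_m\le CL^{-\tau}\log(2L)+CL^{1-\gamma}.$$
Fix $L$ so that this sum is below one. Then $e_m=O(w_m)$, and $\|P_k\|_r\le\|W\|_r$ for $k<L$. Lemma 5.1 applied to (5.10) completes the proof. ∎

**Lemma 5.6.** *For each $p>\kappa$, there is $C$ such that, for all $x\ge2$,*
$$P\Big\{\max_{k\le C\log x}P_k\ge x\Big\}\ge C^{-1}x^{-p}.$$

*Proof.* Write $P^*=\sup_kP_k$, $W_N=\sum_{k\le N}P_k$ and $Q_k=\sum_{j=1}^kb_jP_{k-j}$. By (5.9),
$$(1-\beta)W_N\le1+\sum_{k=1}^N(\zeta_k-1)Q_k.$$
The last sum is a martingale, and $\sum_{k\le N}Q_k^2\le P^*W_N$. Since $\zeta_0$ is bounded, Burkholder's square function inequality [2] and the Cauchy–Schwarz inequality give, for $u>1$,
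$$\|W_N\|_u\le C\big(1+\|P^*\|_u^{1/2}\|W_N\|_u^{1/2}\big).$$
Each $W_N$ is bounded. Hence $\|P^*\|_u<\infty$ implies $\|W\|_u<\infty$, and so $P^*$ has no finite moment of order greater than $\kappa$.

It follows that $P(P^*>A)>A^{-p}$ for some $A>1$. Choose a finite $T$ with $P(\max_{k\le T}P_k>A)>A^{-p}$. Restart at the first time the level $A$ is exceeded, and repeat. The strong Markov property of the i.i.d. sequence $(\zeta_t)$ and (5.9) give
$$P\Big\{\max_{k\le iT}P_k>A^i\Big\}\ge A^{-ip}\qquad(i\ge1).$$
Take $i=\lceil\log x/\log A\rceil$. ∎

**Proof of (i).** Minkowski's inequality gives $\|W\|_p\le\sum_{i\ge0}(\beta\|\zeta_0\|_p)^i$. This is finite for $p$ close to one, so $\kappa>1$. If $\beta\|\zeta_0\|_\infty\le1$, then $\beta\|\zeta_0\|_p<1$ for every finite $p$, and $\kappa=\infty$.

Suppose instead that $\beta\|\zeta_0\|_\infty>1$. Choose $z<\|\zeta_0\|_\infty$, an integer $L$ and $\theta>1$ such that $z\sum_{j\le L}b_j\theta^{-j}\ge1$. On the event $\{\zeta_1,\dots,\zeta_k\ge z\}$, induction in (5.9) gives $P_k\ge c\theta^k$. Thus
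$$\mathbb EW^p\ge c^p\big(\theta^pP(\zeta_0\ge z)\big)^k\qquad\text{for all }k,$$
and $\kappa<\infty$. The tail estimate follows from Markov's inequality and Lemma 5.6.

If $p<\kappa$, then (5.9) gives $(\mathbb EP_k^p)^i\le\mathbb EP_{ik}^p\le\mathbb EW^p$ for all $i$. Hence $\mathbb EP_k^p\le1$. If $p>\kappa$, apply Lemma 5.6 with an exponent $p'\in(\kappa,p)$. It gives
$$\sum_{k\le C\log x}\mathbb EP_k^p\ge cx^{p-p'},$$
so the moments $\mathbb EP_k^p$ are unbounded in $k$. This proves the formula for $\kappa$.

**Proof of (ii).** It suffices to check (C) for $r<\kappa$. Take $U_t=\xi_t$ and $N_t=1+\sum_{j\ge0}w_jY_{t-j}^2$, which belongs to $L^r$. For $k\ge1$, linearity of (4.1) gives
$$Y_k^2=\sum_{i=1}^k\zeta_i\Big(a+\sum_{u\le0}b_{i-u}Y_u^2\Big)P_{i,k}\le CN_0\sum_{i=1}^kP_{i,k}.$$
Lemma 5.5 now yields (5.1).

Similarly,
$$Y_k^2-(Y_k^{(0)})^2=\big(Y_0^2-(Y_0^{(0)})^2\big)P_k.$$
By Lemma 5.5, its conditional $L^r$ norm given $\mathcal G_0$ is at most $Cw_k\Delta_0$. The bound on $w*w$ gives the same estimate for $N_k-N_k^{(0)}$ and for $\sigma_k^2-(\sigma_k^{(0)})^2$. Finally, $\sigma_k^2\ge a$ implies
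$$|Y_k-Y_k^{(0)}|\le C\,|\sigma_k^2-(\sigma_k^{(0)})^2|\qquad(k\ge1),$$
while $1\wedge|Y_0-Y_0^{(0)}|\le\Delta_0$. This proves (5.2). ∎

### 5.6 Proof of Theorem 4.2

Put $G=\sum_{t=1}^n\phi(Y_t)$, so that $\mathcal E(\widehat h_n)=n^{-2}(G-\mathbb EG)^2$. Fix $r\in[1,\kappa)$ and let $q=r\gamma$. Condition (C) holds by Section 5.5, and $G$ is $1/\gamma$-controlled by (E1).

**Upper bounds.** Apply (5.4) with $\eta=C_\varepsilon n^{1-q}$, where $C_\varepsilon$ is large. For large $n$, this gives
$$P\{\mathcal E(\widehat h_n)>\varepsilon\}\le C_\varepsilon n^{1-q}.$$
If $q\ge2$, orthogonality of the martingale differences gives $\operatorname{Var}G\le Cn$. If $q<2$, Proposition 5.4 and $|G-\mathbb EG|\le Kn$ give $\operatorname{Var}G\le Cn^{3-q}$. Letting $r$ increase to $\kappa$ proves all the upper bounds.

**Lower bounds.** Fix $p>\kappa$ and put $x=An^\gamma$, where the constant $A$ is chosen below. For large $n$, the interval $(-n,0]$ contains at least $cn/\log n$ disjoint blocks of the form $\{s,\dots,s+\lfloor C\log x\rfloor\}$. For each block, consider the event
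$$\Big\{\zeta_s\ge1,\ \max_{k\le C\log x}P_{s,s+k}\ge x\Big\}.$$
These events are independent. Since $P(\zeta_0\ge1)>0$, Lemma 5.6 shows that each has probability at least $cx^{-p}$. Their union $\Omega_n$ is $\mathcal F_0$-measurable and satisfies
$$P(\Omega_n)\ge c\,\frac{n^{1-p\gamma}}{\log n}.$$

On $\Omega_n$, some $u\in(-n,0]$ has $Y_u^2\ge ax$. The lower bound on $b_j$ then gives $\sigma_t^2\ge c_1A$ for all $1\le t\le n$, with $c_1$ independent of $A$ and $n$. Therefore
$$G\ge\sum_{t=1}^n\phi\big(\sqrt{c_1A}\,\xi_t\big)\qquad\text{on }\Omega_n.$$

As $A\to\infty$, the mean of each summand increases to $KP(\xi_0\ne0)$. Choose $A$ so that this mean exceeds $\mathbb E\phi(Y_0)+\sqrt\varepsilon$. The summands are i.i.d. and independent of $\Omega_n$. By the law of large numbers,
$$P\{\mathcal E(\widehat h_n)>\varepsilon\}\ge\tfrac12P(\Omega_n)$$
for large $n$. Letting $p$ decrease to $\kappa$ proves the lower bound in probability. Multiplying by $\varepsilon$ gives the lower bound in expectation. ∎
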